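\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Poo}{\mathrm{P}}
\newcommand{\Eoo}{\mathrm{E}}
\newcommand{\HS}{\mathrm{HS}}

\title{A two-sided tail estimate for the empirical distribution of a Gaussian vector with arbitrary correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the whole tail of the Kolmogorov distance between the empirical distribution of a Gaussian vector and its common marginal law. The estimate is two-sided for each individual correlation matrix, singular or not. It says that the true tail is a Bernstein tail, computed after the best possible deletion of observations. The upper bound rests on a Bernstein inequality for bounded measurable functions of correlated Gaussian variables, and the lower bound on a minimax argument. We also show that deletion gains nothing for stationary sequences, and that two correlation matrices with the same eigenvalues and the same sum of entries can give a Gaussian and an exponential tail, respectively.
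\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be jointly Gaussian standard normal variables with correlation matrix $\Sigma=(\rho_{ij})$, and let
$$D=\sup_{x\in\mathbb R}\Big|\sum_{i=1}^n\big(1_{\{X_i\le x\}}-\Phi(x)\big)\Big|.$$
For independent variables, the Dvoretzky--Kiefer--Wolfowitz inequality $\Poo(D>t)\le2e^{-2t^2/n}$ gives the correct tail of $D$; see \cite{massart}.

Under general dependence, put $\Delta_n=\sum_{i,j}|\rho_{ij}|$. Azriel and Schwartzman \cite{AS} showed that the empirical distribution is consistent exactly when $\Delta_n=o(n^2)$. Hou \cite{hou} proved $\Eoo D/n\le16(\Delta_n/n^2)^{1/3}$. Huo and Shimizu \cite{HS} improved the rate to $\sqrt{\Delta_n}/n$ times a logarithm to the power $3/2$, and obtained polynomial tails for families of small entropy. (They define $\Delta_n$ without absolute values, but their variance bound needs them.)

Exponential bounds are available in terms of the operator norm $\|\Sigma\|$. They follow from the logarithmic Sobolev inequality \cite{BG}, or from the H\"older inequality of Chen, Dafnis and Paouris \cite{CDP}. Han and Zhang \cite{HZ} recently used the latter to obtain Bernstein and maximal inequalities with effective sample size $n/\|\Sigma\|$. Limit theorems under further assumptions on $\Sigma$ can be found in \cite{DT,CM,DR}.

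Each of these inequalities describes $\Sigma$ by one number, so it has to cover the worst matrix with that number. We ask instead: \emph{what is the tail of $D$ for a given $\Sigma$?} For a set $J$ of indices, let $L_J$ be the operator norm of $(\rho_{ij})_{i,j\in J}$ and let $V_J=\sum_{i,j\in J}(\rho_{ij}+\rho_{ij}^2)$. Our main result, Theorem \ref{main}, states that
\begin{equation}\label{intro}
(\Eoo D^q)^{1/q}\asymp\min_J\big\{|J^c|+\sqrt{qV_J}+qL_J\big\}
\end{equation}
for every $\Sigma$ and every $q\ge1$, with universal constants. Accordingly, the exponent of the tail at level $t$ is, up to constant factors in the level and in the exponent,
$$\max_{|J^c|\le t}\ \min\Big(\frac{t^2}{V_J},\frac t{L_J}\Big).$$
The lower bound is already attained at the single threshold $x=1$. The case $q=1$ removes the logarithm from \cite{HS}. The optimization over $J$ cannot be replaced by a formula in the eigenvalues and the sum of the entries (Example \ref{ex}).

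The closest two-sided results that we know are those of Montgomery-Smith \cite{MS} and Hitczenko \cite{hit} for Rademacher sums, where the largest coefficients are removed. They correspond to independent blocks of identical observations. The last two terms of (\ref{intro}) resemble the Hanson--Wright inequality \cite{HW} and its extension to functions with bounded second derivatives \cite{AW}, neither of which applies to indicators.

Sections \ref{secB} and \ref{secU} contain the upper bound and Section \ref{secL} the lower bound. They are combined in Section \ref{secM}.

\section{Notations}

The letters $c,C$ denote positive universal constants, which may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. We write $G$ for a standard normal variable and $\gamma,\phi,\Phi$ for its law, density and distribution function. The $L^r$ norm is $\|\cdot\|_r$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\HS}$; both are monotone on positive semidefinite matrices.

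We realize $X_i=\langle v_i,g\rangle$, where $g$ is standard Gaussian in $\mathbb R^n$ and $\langle v_i,v_j\rangle=\rho_{ij}$. Put $[n]=\{1,\dots,n\}$.

\begin{definition}[Empirical Process]
Let $\widehat{P_n}(f)=\frac1n\sum_if(X_i)$. Thus $D/n$ is the supremum of $|\widehat{P_n}(f)-\Eoo\widehat{P_n}(f)|$ over the indicators $f=1_{(-\infty,x]}$. We also put
$$N=\sum_i\big(1_{\{X_i\le1\}}-\Phi(1)\big),$$
so that $|N|\le D$.
\end{definition}

\begin{definition}[Hermite Coefficients]
Let $H_m=(-1)^m\phi^{(m)}/(\sqrt{m!}\,\phi)$. For $f\in L^2(\gamma)$, put $c_m(f)=\Eoo f(G)H_m(G)$ and $\sigma_d^2(f)=\sum_{m\ge d}c_m(f)^2$.
\end{definition}

\begin{definition}[Dependence Parameters]
For $J\subset[n]$, let $\Sigma_J=(\rho_{ij})_{i,j\in J}$ and $T_J=\sum_{i\in J}v_iv_i^\top$. These matrices have the same nonzero eigenvalues. Put
$$L_J=\|T_J\|,\qquad V_J=\sum_{i,j\in J}(\rho_{ij}+\rho_{ij}^2)=\Big|\sum_{i\in J}v_i\Big|^2+\|T_J\|_{\HS}^2.$$
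The subscript is omitted when $J=[n]$. Further, put
$$p_i=\sum_j\rho_{ij}^2=\langle v_i,Tv_i\rangle\in[1,L],\qquad W=\sum_ip_i=\|T\|_{\HS}^2\le V.$$
\end{definition}

\begin{definition}[Moment and Rate Functions]
For $q\ge1$ and $0<t<n$, let
$$\kappa(q)=\min_{J\subset[n]}\big\{|J^c|+\sqrt{qV_J}+qL_J\big\},\qquad
\Psi(t)=\max_{|J^c|\le t}\min\Big(\frac{t^2}{V_J},\frac t{L_J}\Big).$$
Note that $\kappa(q)\le\kappa(aq)\le a\kappa(q)$ for $a\ge1$.
\end{definition}

\section{Properties of Hermite Polynomials and Gaussian Vectors}

We need three auxiliary facts. The first is classical (see \cite[Section 3]{HS}), and the other two are proved in the appendix.

\begin{theorem}\label{herm}
The $H_m$ form an orthonormal basis of $L^2(\gamma)$, and $\Eoo H_k(X_i)H_l(X_j)=\delta_{kl}\rho_{ij}^k$. In particular, if $c_0(h)=c_1(h)=0$, then $\|\sum_{i\in J}h(X_i)\|_2\le\sqrt W\|h(G)\|_2$ for every $J$.
\end{theorem}

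\begin{theorem}\label{heat}
Let $f$ be the sum of an affine function and a smooth compactly supported function bounded by $1$ in absolute value. For a continuous path $\omega$, put
$$f^{[m]}(s,x)=\partial_x^m\Eoo f(x+\sqrt{1-s}\,G),\qquad
Z_d^f(\omega)=\int_0^1\frac{(1-s)^{d-1}}{(d-1)!}f^{[d]}(s,\omega_s)^2\,ds.$$
\begin{enumerate}
\item[(a)] We have $f^{[m]}(0,0)=\sqrt{m!}\,c_m(f)$. If $m\ge2$, then $f^{[m]}(s,x)^2\le m!\,(1-s)^{-m}$.
\item[(b)] If $\omega$ is a standard Brownian motion, $d\ge2$ and $0<\eta<1$, then
$$\log\Eoo e^{\eta Z_d^f(\omega)}\le\frac{\eta\,\sigma_d^2(f)}{1-\eta}.$$
\end{enumerate}
\end{theorem}

\begin{theorem}[see \cite{AW}]\label{smooth}
Let $U:\mathbb R^n\to\mathbb R$ and $r\ge2$.
\begin{enumerate}
\item[(a)] If $U$ is $\Lambda$-Lipschitz, then $\|U(g)\|_r\le\|U(g)\|_2+C\sqrt r\Lambda$.
\item[(b)] If $U$ is $C^2$, $\Eoo U(g)=0$, $\Eoo\nabla U(g)=0$, and everywhere $\|\nabla^2U\|\le\Lambda$ and $\|\nabla^2U\|_{\HS}\le\Theta$, then $\|U(g)\|_r\le C(\sqrt r\Theta+r\Lambda)$.
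\end{enumerate}
\end{theorem}

\section{A Bernstein Inequality under General Dependence}\label{secB}

We first treat a single sum. The proof starts from the drift representation of Bou\'e and Dupuis \cite{BD}, which Lehec \cite{lehec} applied to Brascamp--Lieb inequalities. The derivatives of a smoothed discontinuous function blow up at the final time, and Hardy's inequality absorbs this singularity.

\begin{theorem}\label{bern}
Let each of $f_1,\dots,f_n$ be the sum of an affine function and a measurable function bounded by $b$ in absolute value. For an integer $d\ge2$, put
$$S=\sum_i\big(f_i(X_i)-c_0(f_i)\big),\qquad\chi_m=\sum_{i,j}c_m(f_i)c_m(f_j)\rho_{ij}^m,$$
$$\Gamma_d=\sum_{m=1}^{d-1}\chi_m+\sum_i\sigma_d^2(f_i)\sum_j|\rho_{ij}|^d.$$
Then $\Poo(S>\sqrt{2\Gamma_du}+6dbLu)\le e^{-u}$ for all $u>0$. Consequently,
\begin{equation}\label{bmom}
\|S\|_r\le C(\sqrt{r\Gamma_2}+rbL)\qquad(r\ge1).
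\end{equation}
\end{theorem}

Note that $\Gamma_d\to\operatorname{Var}S$ as $d\to\infty$, and that $\Gamma_2=\operatorname{Var}S$ for independent variables.

\begin{proof}
We may take $b=1$. By the Chernoff argument \cite[Section 2.4]{BLM}, applied to $S$ and $-S$, it suffices to prove
\begin{equation}\label{mgf}
\log\Eoo e^{\theta S}\le\frac{\theta^2\Gamma_d}{2(1-6dL\theta)}\qquad\Big(0<\theta<\frac1{6dL}\Big).
\end{equation}
By approximation almost everywhere and dominated convergence, we may assume that each $f_i$ is as in Theorem \ref{heat}.

\emph{Step 1: the drift.} Regard $S$ as a function of $g$, and let $\varphi(s,y)=\log\Eoo e^{\theta S(y+\sqrt{1-s}\,g)}$. Its gradient in $y$ is bounded and Lipschitz, and $\partial_s\varphi+\frac12\Delta\varphi+\frac12|\nabla\varphi|^2=0$. For a Brownian motion $B$ in $\mathbb R^n$, solve
$$dY_s=dB_s+\beta_s\,ds,\qquad\beta_s=\nabla\varphi(s,Y_s),\qquad Y_0=0.$$
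Write $Y^i=\langle v_i,Y\rangle$ and $\beta^i=\langle v_i,\beta\rangle$, so that $\sum_i(\beta^i)^2\le L|\beta|^2$. Put
$$A^2=\Eoo\int_0^1|\beta_s|^2ds,\qquad A_i^2=\Eoo\int_0^1(\beta_s^i)^2ds.$$
For $m\ge1$, define the bounded tensor-valued process
$$\mathcal M_m(s)=\sum_if_i^{[m]}(s,Y_s^i)\,v_i^{\otimes m}.$$
Let $e_m=[\mathcal M_m]_m$, where $[\,\cdot\,]_m$ is the norm given by
$$[\mathcal M]_m^2=\Eoo\int_0^1\frac{(1-s)^{m-1}}{(m-1)!}|\mathcal M(s)|^2ds.$$
It\^o's formula, applied to $\varphi(s,Y_s)$ and to $\sum_if_i^{[0]}(s,Y^i_s)$, gives
\begin{equation}\label{bd}
\log\Eoo e^{\theta S}=\theta\Eoo S(Y_1)-\frac{A^2}2
=\theta\Eoo\int_0^1\langle\mathcal M_1,\beta\rangle ds-\frac{A^2}2\le\theta e_1A-\frac{A^2}2.
\end{equation}

\emph{Step 2: a recursion.} Since $df_i^{[m]}(s,Y_s^i)=f_i^{[m+1]}(s,Y_s^i)\,dY_s^i$, we have
$$\mathcal M_m(s)=\mathcal N_m(s)+\int_0^s\mathcal R_m,\qquad
\mathcal R_m(s)=\sum_if_i^{[m+1]}(s,Y^i_s)\,\beta^i_s\,v_i^{\otimes m}.$$
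Here $\mathcal N_m$ is a martingale, and by Theorem \ref{heat}(a) and It\^o's isometry,
$$\Eoo|\mathcal N_m(s)|^2=m!\,\chi_m+\Eoo\int_0^s|\mathcal M_{m+1}|^2.$$
Hence $[\mathcal N_m]_m^2=\chi_m+e_{m+1}^2$ by Fubini's theorem.

The Gram matrix $(\rho_{ij}^m)$ of the tensors $v_i^{\otimes m}$ has norm at most $L$, because the entrywise product of $LI-\Sigma$ and $(\rho_{ij}^{m-1})$ is positive semidefinite. With Theorem \ref{heat}(a), this yields
$$|\mathcal R_m(s)|^2\le L^2(m+1)!\,(1-s)^{-m-1}|\beta_s|^2.$$
Hardy's inequality states that
$$\int_0^1(1-s)^{m-1}\Big(\int_0^sh\Big)^2ds\le\frac4{m^2}\int_0^1(1-s)^{m+1}h(s)^2ds.$$
Taking $h=|\mathcal R_m|$, we get $[\int_0^\cdot\mathcal R_m]_m^2\le4\frac{m+1}mL^2A^2\le9L^2A^2$. Therefore $e_m\le(\chi_m+e_{m+1}^2)^{1/2}+3LA$, and by iteration
\begin{equation}\label{rec}
e_1\le(\chi_1+\dots+\chi_{d-1}+e_d^2)^{1/2}+3(d-1)LA.
\end{equation}

\emph{Step 3: the last term.} Let $\pi_i=\sum_j|\rho_{ij}|^d\le p_i\le L$. Since $|\sum_ia_iv_i^{\otimes d}|^2\le\sum_i\pi_ia_i^2$, we have
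$$e_d^2\le\sum_i\pi_i\,\Eoo Z_d^{f_i}(Y^i).$$
By Girsanov's theorem, $Y^i$ is a Brownian motion under the measure with density $\exp(-\int_0^1\beta^i\langle v_i,dB\rangle-\frac12\int_0^1(\beta^i)^2ds)$. Theorem \ref{heat}(b) and Jensen's inequality therefore give
$$\eta\,\Eoo Z_d^{f_i}(Y^i)-\frac{A_i^2}2\le\frac{\eta\,\sigma_d^2(f_i)}{1-\eta}.$$
Optimizing in $\eta$, we obtain $\Eoo Z_d^{f_i}(Y^i)\le(\sigma_d(f_i)+A_i/\sqrt2)^2$. As $\sum_i\pi_iA_i^2\le L^2A^2$, it follows that
$$e_d\le\Big(\sum_i\pi_i\sigma_d^2(f_i)\Big)^{1/2}+LA.$$
Thus (\ref{rec}) gives $e_1\le\sqrt{\Gamma_d}+3dLA$. Inserting this in (\ref{bd}) and maximizing over $A$ proves (\ref{mgf}).
\end{proof}

\begin{corol}
If $F$ is a countable family of bounded measurable functions and $0\in F$, then
$$\Eoo\sup_{f\in F}|\widehat{P_n}(f)-\Eoo\widehat{P_n}(f)|\le C\Big(\gamma_2(F,L^2(\gamma))\frac{\sqrt V}n+\gamma_1(F,L^\infty)\frac Ln\Big),$$
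where $\gamma_1,\gamma_2$ are Talagrand's chaining functionals.
\end{corol}

\begin{proof}
By \cite[Theorem 2.2.23]{tala}, a centered process whose increments have tails at most $2\exp(-\min(u^2/d_2^2,u/d_1))$ has expected oscillation at most $C(\gamma_2(F,d_2)+\gamma_1(F,d_1))$. Theorem \ref{bern} supplies these tails, because $\Gamma_2\le V\|f(G)\|_2^2$ when all $f_i$ equal $f$.
\end{proof}

For indicators, $\gamma_1(F,L^\infty)$ is infinite, so a different chaining is needed.

\section{Upper Bound for Indicators}\label{secU}

For an interval $I$ and $J\subset[n]$, put
$$S_J(I)=\sum_{i\in J}\big(1_I(X_i)-c_0(1_I)-c_1(1_I)X_i\big).$$
The term $rL$ in (\ref{bmom}) does not decrease with the length of $I$, so it cannot be summed along a chain. The next lemma improves it for indices with small $p_i$. Each index will then leave the chain at a level determined by its own $p_i$.

\begin{lemma}\label{short}
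Let $I$ have length $\delta\le1$, let $\ell>0$, and suppose that $p_i\le\ell/2$ for all $i\in J$. Then, for $r\ge2$,
$$\|S_J(I)\|_r\le C\big(\sqrt{r\delta W}+r\delta L+r\ell\big).$$
\end{lemma}

\begin{proof}
Let $\Pi$ be the spectral projection of $T$ for the eigenvalues greater than $\ell$. For $i\in J$, we have $|\Pi v_i|^2\le p_i/\ell\le1/2$. Hence
$$X_i=a_i+s_i\xi_i,\qquad a_i=\langle\Pi v_i,g\rangle,\qquad\tfrac12\le s_i^2\le1,$$
where $(\xi_i)_{i\in J}$ has standard normal coordinates and is independent of $\Pi g$. The covariance matrix of $(s_i\xi_i)$ has the same nonzero eigenvalues as $\Pi^\perp T_J\Pi^\perp\preceq\Pi^\perp T\Pi^\perp$. So the correlation matrix of $(\xi_i)$ has operator norm at most $2\ell$ and squared Hilbert--Schmidt norm at most $4W$.

Let $h(x)=1_I(x)-c_0(1_I)-c_1(1_I)x$ and $h_i(a)=\Eoo h(a+s_iG)$. Differentiating the normal density gives $|h_i''|\le C\delta$. Moreover,
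$$\Eoo h_i(a_i)=c_0(h)=0,\qquad\Eoo h_i'(a_i)=c_1(h)=0.$$

We first bound the conditional mean $U=\Eoo[S_J(I)\mid\Pi g]=\sum_{i\in J}h_i(a_i)$. As a function of $g$, it has Hessian $\sum_{i\in J}h_i''(a_i)\Pi v_iv_i^\top\Pi$. The operator norm of this matrix is at most $C\delta L$, and its squared Hilbert--Schmidt norm is at most
$$C\delta^2\sum_{i,j}\langle\Pi v_i,\Pi v_j\rangle^2=C\delta^2\|\Pi T\Pi\|_{\HS}^2\le C\delta^2W.$$
By Theorem \ref{smooth}(b), $\|U\|_r\le C\delta(\sqrt{rW}+rL)$.

Next, condition on $\Pi g$ and apply (\ref{bmom}) to $(\xi_i)$ and $f_i(y)=h(a_i+s_iy)$. We have $c_1(f_i)=s_ih_i'(a_i)$. Also $\sigma_2^2(f_i)\le\delta$, since the density of $s_iG$ is at most $1$. Thus $\Gamma_2\le2\ell\zeta^2+4\delta W$, where $\zeta=(\sum_{i\in J}h_i'(a_i)^2)^{1/2}$. Integrating over $\Pi g$, we obtain
$$\|S_J(I)-U\|_r\le C\big(\sqrt{r\ell}\,\|\zeta\|_r+\sqrt{r\delta W}+r\ell\big).$$
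The function $\zeta$ is $C\delta\sqrt L$-Lipschitz in $g$, and
$$\Eoo\zeta^2=\sum_{i\in J}\operatorname{Var}h_i'(a_i)\le C\delta^2\sum_{i\in J}|\Pi v_i|^2\le C\delta^2W/\ell.$$
Theorem \ref{smooth}(a) gives $\sqrt{r\ell}\,\|\zeta\|_r\le C\delta(\sqrt{rW}+r\sqrt{\ell L})$. Since $\delta\sqrt{\ell L}\le\delta L+\ell$, the lemma follows.
\end{proof}

\begin{lemma}\label{max}
Let $r\ge2$. If countably many random variables satisfy $\|Z_k\|_{2r}\le A$ and $\sum_k\|Z_k\|_2\le KA$, then $\|\sup_k|Z_k|\|_r\le K^{1/r}A$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\sum_k\Eoo|Z_k|^r\le\sum_k\|Z_k\|_2\|Z_k\|_{2r-2}^{r-1}\le KA^r$.
\end{proof}

\begin{theorem}\label{upper}
For every $q\ge1$, we have $\|D\|_q\le C(\sqrt{qV}+qL)$.
\end{theorem}

\begin{proof}
Put $R=\sqrt{qW}+qL$. Since $|c_1(1_I)|\le1$ and $\|\sum_iX_i\|_q\le\sqrt{qV}$, it suffices to prove
\begin{equation}\label{goal}
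\Big\|\sup_x|S_{[n]}((-\infty,x])|\Big\|_q\le CR.
\end{equation}
For $m\ge0$, define
$$J_m=\{i:p_i\le2^{-m/2}R/q\},\qquad K_m=J_m\setminus J_{m+1}.$$
Then $J_0=[n]$, and $J_m$ is empty for large $m$. From $\sum_ip_i=W\le R^2/q$ we get $|K_m|\le2^{(m+1)/2}R$.

Let $\mathcal D_m$ be the family of intervals $(k2^{-m},(k+1)2^{-m}]$, $k\in\mathbb Z$, and let $S_m^*(J)=\sup_{I\in\mathcal D_m}|S_J(I)|$. Put $x_m=2^{-m}\lfloor2^mx\rfloor$. For an index in $K_m$, we cut $(-\infty,x]$ at $x_0,\dots,x_m$. This gives
\begin{equation}\label{chain}
\begin{aligned}
S_{[n]}((-\infty,x])={}&S_{[n]}((-\infty,x_0])+\sum_{m\ge1}S_{J_m}((x_{m-1},x_m])\\
&+\sum_{m\ge0}S_{K_m}((x_m,x]).
\end{aligned}
\end{equation}

For the first term, (\ref{bmom}) gives $\|S_{[n]}((-\infty,k])\|_{4q}\le CR$ for each $k\in\mathbb Z$. By Theorem \ref{herm}, the sum of the $L^2$ norms of these variables is at most $\sqrt W\sum_k\sqrt{\Phi(k)(1-\Phi(k))}\le CR$. Lemma \ref{max} with $r=2q$ bounds the $L^q$ norm of their supremum by $CR$.

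In the second term, $(x_{m-1},x_m]$ is empty or belongs to $\mathcal D_m$. So the $m$th summand is at most $S_m^*(J_m)$ in absolute value.

In the third term, $(x_m,x]$ is contained in some $I\in\mathcal D_m$. The coefficients $c_0,c_1$ of both indicators are at most $2^{-m}$ in absolute value. Since $0\le1_{(x_m,x]}\le1_I$, we get
$$|S_{K_m}((x_m,x])|\le S_m^*(K_m)+2^{1-m}\Big(|K_m|+\Big|\sum_{i\in K_m}X_i\Big|\Big).$$
The last summand has $L^q$ norm at most $C2^{-m/2}R$, because
$$\Big\|\sum_{i\in K_m}X_i\Big\|_q\le\sqrt{qL|K_m|}\le R+|K_m|.$$

It remains to bound $S_m^*(J)$ for $J\subset J_m$. Take $r=2q+m\le(m+2)q$. Lemma \ref{short} with $\delta=2^{-m}$ and $\ell=2^{1-m/2}R/q$ gives
$$\|S_J(I)\|_{2r}\le A_m:=C(m+1)2^{-m/2}R\qquad(I\in\mathcal D_m).$$
By Theorem \ref{herm},
$$\sum_{I\in\mathcal D_m}\|S_J(I)\|_2\le\sqrt W\sum_{I\in\mathcal D_m}\sqrt{\gamma(I)}\le C2^{m/2}R\le C2^mA_m.$$
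As $r\ge m$, Lemma \ref{max} yields $\|S_m^*(J)\|_q\le CA_m$. All these bounds are summable in $m$, so (\ref{chain}) implies (\ref{goal}).
\end{proof}

\section{Lower Bound for Indicators}\label{secL}

We bound $\|N\|_q$ from below by shifting $g$, and then use duality to produce a set $J$. The second-moment computation for random shifts is the one familiar from minimax testing \cite{IS}. Put $\tau(a)=\max(-1,\min(1,a))$.

\begin{lemma}\label{shift}
Let $q\ge2$.
\begin{enumerate}
\item[(a)] If $h\in\mathbb R^n$ and $|h|^2\le q$, then $\sum_i\tau(\langle v_i,h\rangle)\le C\|N\|_q$.
\item[(b)] If $M\succeq0$, and either $\operatorname{tr}M\le q$ or $\|M\|_{\HS}^2\le q$, then $\sum_i\tau(\langle v_i,Mv_i\rangle)\le C\|N\|_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ be a bounded random vector independent of $g$, and let $h'$ be an independent copy of it. The density $\varrho$ of $g+h$ with respect to the law of $g$ satisfies $\|\varrho\|_1=1$ and $\|\varrho\|_2^2=\Eoo e^{\langle h,h'\rangle}$. By interpolation, $\|\varrho\|_{q/(q-1)}\le\|\varrho\|_2^{2/q}$. With $\psi(a)=\Phi(1)-\Phi(1-a)$, H\"older's inequality gives
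\begin{equation}\label{tilt}
\sum_i\Eoo\psi(\langle v_i,h\rangle)=-\Eoo[N\varrho(g)]\le\|N\|_q\big(\Eoo e^{\langle h,h'\rangle}\big)^{1/q}.
\end{equation}

The even function $\psi(a)+\psi(-a)$ vanishes at $0$, increases for $a>0$, and has second derivative $2\phi(1)$ at $0$. Also, $\psi$ is smooth and bounded, with $\psi'(0)=\phi(1)$. Hence
\begin{equation}\label{psi}
\psi(a)+\psi(-a)\ge c\,\tau(a^2),\qquad\tau(a)\le\frac{\psi(a)}{\phi(1)}+C\tau(a^2).
\end{equation}
Part (a) follows from (\ref{psi}) and from (\ref{tilt}) for the deterministic vectors $h$ and $-h$.

For (b), let $\mu_k$ be the eigenvalues of $M$ and $u_k$ corresponding orthonormal eigenvectors. Take $h=\sum_k\varepsilon_k\sqrt{\mu_k}\,u_k$ with independent symmetric signs $\varepsilon_k$. Then
$$\Eoo e^{\langle h,h'\rangle}=\prod_k\cosh\mu_k\le\exp\sum_k\min(\mu_k,\mu_k^2)\le e^q.$$
The variable $a_i=\langle v_i,h\rangle$ is symmetric, with $\Eoo a_i^2=m_i:=\langle v_i,Mv_i\rangle$ and $\Eoo a_i^4\le3m_i^2$. The Paley--Zygmund inequality gives $\Poo(a_i^2\ge m_i/2)\ge1/12$. So $\Eoo\psi(a_i)\ge c\,\tau(m_i)$ by (\ref{psi}), and (\ref{tilt}) proves (b).
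\end{proof}

Next we relax the choice of $J$ to a convex problem, in the spirit of the factorization arguments used for column selection \cite{tropp}. For $w\in[0,1]^n$, put $T_w=\sum_iw_iv_iv_i^\top$ and
$$\Lambda_q(w)=\sum_i(1-w_i)+\sqrt q\,\Big|\sum_iw_iv_i\Big|+\sqrt q\,\|T_w\|_{\HS}+q\|T_w\|.$$

\begin{lemma}\label{round}
We have $\kappa(q)\asymp\min_w\Lambda_q(w)$.
\end{lemma}

\begin{proof}
Taking $w=1_J$ shows that $\min_w\Lambda_q(w)\le\sqrt2\kappa(q)$. Conversely, given $w$, let $J=\{i:w_i\ge1/2\}$ and $\alpha=\sum_i(1-w_i)$. Then $|J^c|\le2\alpha$ and $T_J\preceq2T_w$. Moreover, $|1_J(i)-w_i|\le\sqrt{w_i(1-w_i)}$. So for each unit vector $u$, the Cauchy--Schwarz inequality gives
$$\sqrt q\,\Big|\sum_i(1_J(i)-w_i)\langle v_i,u\rangle\Big|\le\sqrt{q\alpha\|T_w\|}\le\alpha+q\|T_w\|.$$
Together these bounds show that $|J^c|+\sqrt{qV_J}+qL_J\le3\Lambda_q(w)$.
\end{proof}

\begin{theorem}\label{lower}
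For every $q\ge2$, we have $\|N\|_q\ge c\,\kappa(q)$.
\end{theorem}

\begin{proof}
Let $\mathcal K$ be the compact convex set of triples $(h,M,M')$ with
$$|h|^2\le q,\qquad M,M'\succeq0,\qquad\|M\|_{\HS}^2\le q,\qquad\operatorname{tr}M'\le q.$$
For such a triple, put $z_i=\langle v_i,h\rangle+\langle v_i,Mv_i\rangle+\langle v_i,M'v_i\rangle$. By duality of norms,
$$\Lambda_q(w)=\max_{\mathcal K}\sum_i(1-w_i+w_iz_i).$$
The sum is affine in $w$ and affine in the triple. So the minimax theorem gives
$$\min_w\Lambda_q(w)=\max_{\mathcal K}\sum_i\min(1,z_i).$$
For real $a$ and $y,y'\ge0$, we have
$$\min(1,a+y+y')\le\tau(a)+2\tau(y)+2\tau(y').$$
Indeed, the right side is at least $1$ if $\max(y,y')\ge1$, and otherwise the left side is at most $\tau(a)+y+y'$. Thus Lemma \ref{shift} yields $\min_w\Lambda_q(w)\le C\|N\|_q$, and Lemma \ref{round} completes the proof.
\end{proof}

\section{Main Theorem}\label{secM}

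\begin{theorem}\label{main}
There are universal constants $c,C>0$ such that, for every $n$, every correlation matrix $\Sigma$ and every $q\ge1$,
$$c\,\kappa(q)\le\|N\|_q\le\|D\|_q\le C\kappa(q).$$
Moreover, for every $0<t<n$,
$$\Poo(D\ge Ct)\le e^{1-\Psi(t)},\qquad\Poo(D\ge ct)\ge\Poo(|N|\ge ct)\ge e^{-C(1+\Psi(t))}.$$
\end{theorem}

\begin{proof}
Deleting the observations outside $J$ changes $D$ by at most $|J^c|$. So Theorem \ref{upper}, applied to $(X_i)_{i\in J}$, gives the upper moment bound. For $q\ge2$, the lower bound is Theorem \ref{lower}. For $1\le q<2$, H\"older's inequality gives
$$\|N\|_q\ge\|N\|_1\ge\frac{\|N\|_2^3}{\|N\|_4^2}\ge c\,\kappa(1)\ge\frac c2\,\kappa(q).$$

For the upper tail bound, we may assume that $q:=\Psi(t)\ge1$. A set $J$ attaining $\Psi(t)$ shows that $\kappa(q)\le3t$. Markov's inequality $\Poo(D\ge e\|D\|_q)\le e^{-q}$ gives the claim.

For the lower tail bound, let $q=1+\Psi(t)$. Every $J$ satisfies $|J^c|>t$, $qV_J>t^2$ or $qL_J>t$. Hence $\kappa(q)\ge t$, and $\|N\|_q\ge ct$. Since $\kappa(2q)\le2\kappa(q)$, the Paley--Zygmund inequality for $|N|^q$ gives
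$$\Poo\Big(|N|\ge\frac12\|N\|_q\Big)\ge\frac14\Big(\frac{\|N\|_q}{\|N\|_{2q}}\Big)^{2q}\ge e^{-Cq}.$$
This proves the theorem.
\end{proof}

By Lemma \ref{round}, the order of each moment can be computed by convex minimization. We now return to the quantity $\Delta_n=\sum_{i,j}|\rho_{ij}|$.

\begin{corol}
For the family $F$ of indicators $1_{(-\infty,x]}$ and all $\lambda>0$,
$$\Eoo\sup_{f\in F}|\widehat{P_n}(f)-\Eoo\widehat{P_n}(f)|\asymp\frac{\sqrt V}n\le\frac{\sqrt{2\Delta_n}}n,$$
$$\Poo\Big(\sup_{f\in F}|\widehat{P_n}(f)-\Eoo\widehat{P_n}(f)|\ge\lambda\Big)\le\exp\Big(1-\frac{c\lambda^2n^2}{\Delta_n}\Big).$$
\end{corol}

\begin{proof}
We have $\kappa(1)\le\sqrt V+L\le2\sqrt V$. The triangle inequality for the vectors $(v_i,v_iv_i^\top)$ gives $\sqrt V\le\sqrt{V_J}+\sqrt2|J^c|$. So $\kappa(1)\asymp\sqrt V$.

For $0<t<n$, let $J=\{i:\sum_j|\rho_{ij}|\le\Delta_n/t\}$. Then $|J^c|\le t$, $L_J\le\Delta_n/t$ and $V_J\le2\Delta_n$. Hence $\Psi(t)\ge t^2/(2\Delta_n)$. As $D\le n$, the second claim follows.
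\end{proof}

For stationary sequences, the tail has the plain Bernstein form. No assumption on the decay of the correlations is needed.

\begin{corol}\label{stat}
If $\rho_{ij}$ depends only on $i-j$, then for $0<t\le n/4$,
$$\Psi(t)\asymp\min\Big(\frac{t^2}V,\frac tL\Big).$$
\end{corol}

\begin{proof}
The choice $J=[n]$ gives the lower bound on $\Psi$. Conversely, suppose that $|J^c|\le t$. Let $m=\lceil n/2\rceil$, and let $J(s)=\{i\in[m]:i+s\in J\}$ for $s=0,\dots,n-m$. There are at least $n/2$ values of $s$, so each $i\in[m]$ lies in $J(s)$ for at least half of them. Hence $T_{[m]}$ is dominated by twice the average of the matrices $T_{J(s)}$.

By stationarity, $\Sigma_{J(s)}$ is a principal submatrix of $\Sigma_J$, and $\Sigma_{[n]\setminus[m]}$ is one of $\Sigma_{[m]}$. Therefore $\|T\|\le2\|T_{[m]}\|\le4\|T_J\|$, and the same holds for the Hilbert--Schmidt norm. Finally, $|\sum_iv_i|\le|\sum_{i\in J}v_i|+\sqrt{Lt}$. We obtain $L\le4L_J$ and $V\le16V_J+8tL_J$, so that
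$$\max\Big(\frac V{t^2},\frac Lt\Big)\le24\max\Big(\frac{V_J}{t^2},\frac{L_J}t\Big).$$
Taking reciprocals completes the proof.
\end{proof}

In general, the deletion cannot be dispensed with.

\begin{example}\label{ex}
Let $n=m^2$, with $m$ divisible by $4$. Consider two Gaussian vectors.

The first consists of $m/2$ copies of $G_0$, $m/2$ copies of $-G_0$, and the pairs $(G_k,-G_k)$ for $1\le k\le(n-m)/2$, where $G_0,G_1,\dots$ are independent standard normal variables. The second is stationary, with
$$\rho_{ij}=\frac1n\Big(m(-1)^{i-j}+4\sum_{k=1}^{(n-m)/4}\cos\frac{2\pi k(i-j)}n\Big).$$
In both cases $\sum_{i,j}\rho_{ij}=0$, and the nonzero eigenvalues are $m$, once, and $2$, with multiplicity $(n-m)/2$. So both have the same $V\asymp n$ and the same $L=\sqrt n$.

Let $\sqrt n\le t\le n/4$. For the first vector, deleting the copies of $\pm G_0$ leaves $V_J\le2n$ and $L_J=2$, while every admissible $J$ has $V_J\ge|J|\ge3n/4$. Thus $\Psi(t)\asymp t^2/n$. For the second vector, Corollary \ref{stat} gives $\Psi(t)\asymp t/\sqrt n$. By Theorem \ref{main}, for $C\le u\le c\sqrt n$,
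$$-\log\Poo(D\ge u\sqrt n)\asymp\begin{cases}u^2&\text{for the first vector,}\\u&\text{for the second vector.}\end{cases}$$
\end{example}

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem \ref{heat}]
Put $f_{s,x}(y)=f(x+\sqrt{1-s}\,y)$. Gaussian integration by parts gives
$$f^{[m]}(s,x)=\sqrt{m!}\,(1-s)^{-m/2}c_m(f_{s,x}).$$
The affine part of $f$ does not affect coefficients of order at least $2$, so $\sigma_2^2(f_{s,x})\le1$. This proves (a).

For (b), It\^o's formula gives $df^{[m]}(s,\omega_s)=f^{[m+1]}(s,\omega_s)\,d\omega_s$. By the isometry and Fubini's theorem,
$$\Eoo Z_1^f=\sigma_1^2(f),\qquad\Eoo Z_m^f=c_m(f)^2+\Eoo Z_{m+1}^f.$$
Hence $\Eoo Z_d^f=\sigma_d^2(f)$. Let $z(s)$ be the integrand in the definition of $Z_d^f$. The Markov property and Brownian scaling show that
$$\Eoo\Big[\int_s^1z\ \Big|\ \omega_u,\,u\le s\Big]=\sigma_d^2(f_{s,\omega_s})\le1.$$
As in Khas'minskii's lemma, write $(Z_d^f)^k=k!\int_{s_1<\dots<s_k}z(s_1)\cdots z(s_k)$ and condition successively at the times $s_{k-1},\dots,s_1$. This gives $\Eoo(Z_d^f)^k\le k!\,\sigma_d^2(f)$ for $k\ge1$. Summing the exponential series proves (b).
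\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
The Maurey--Pisier inequality \cite{pisier} gives
$$\|U(g)-\Eoo U(g)\|_r\le C\sqrt r\,\big\||\nabla U(g)|\big\|_r,$$
which implies (a). In (b), the function $|\nabla U|$ is $\Lambda$-Lipschitz. The Gaussian Poincar\'e inequality for each partial derivative gives $\Eoo|\nabla U(g)|^2\le\Theta^2$. Applying (a) to $|\nabla U|$ and inserting the result above proves (b).
\end{proof}

\end{document}
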